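\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{center}
{\Large The sharp cost of Lipschitz feedback for semilinear SPDEs\\[2pt] with additive noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
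Optimal feedback controls for nonlinear stochastic partial differential equations (SPDEs) can be obtained by minimizing over feedback laws with a prescribed Lipschitz constant $\alpha$. We determine how much this restriction can cost. We treat semilinear parabolic equations in dimension $d$ with additive, possibly degenerate, trace class noise. The nonlinearity has a Lipschitz part and a monotone part of polynomial growth, the set of actions is bounded and convex, and the costs are Lipschitz. Suppose that the controlled states have $\sigma\ge1$ spatial derivatives, in the sense of a uniform moment bound on their high modes. Then some feedback which is $\alpha$-Lipschitz in the state, and whose Lipschitz constant in time is polynomial in $\alpha$, comes within $C\alpha^{-\sigma/(2\sigma+d)}$ of the infimum over all adapted controls. This bound is sharp in the worst case over the class, and one fixed problem attains it up to a logarithmic factor. The extremal problems are linear heat equations with a nonconvex control cost. We apply the result to linear, semilinear and reaction-diffusion equations.
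\end{abstract}

\section{Introduction}
Fix a real separable Hilbert space $H$ with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. Let $\Lambda$ be a self-adjoint operator with an orthonormal basis of eigenvectors $e_j$ and eigenvalues $0<\lambda_1\le\lambda_2\le\dots$. The model is $-\Delta$ on a bounded domain of $\mathbb{R}^d$. We write $H_s$ for the space with norm $\|v\|_s=\|\Lambda^{s/2}v\|$, so that
$$
V=H_1\subset H\subset V'=H_{-1}
$$
is a Gelfand triple. The projection onto the first $n$ eigenvectors is $P_n$, with $P_0=0$. On $\T=[0,T]$ we study
\begin{equation}\label{eq}
du(t)=\bigl(-\Lambda u(t)+R(u(t))+F(t,u(t),a(t))\bigr)dt+\Xi\,dW(t),\qquad u(0)=u_0,
\end{equation}
where $W$ is a cylindrical Wiener process on a separable Hilbert space $U$ and $a$ is the control.

Lisei \cite{L} proved the existence of optimal feedback controls $a(t)=\Phi(t,u(t))$ for the stochastic Navier--Stokes equation. Coayla-Teran, Dias de Magalh\~aes and Ferreira \cite{CMF} extended the argument to equations with locally monotone coefficients. In this approach the minimum is taken over maps $\Phi$ with prescribed Lipschitz constants. The restriction supplies compactness and makes the closed-loop equation solvable, but the existence theorem does not say how much is lost by imposing it. We ask how far the best feedback with Lipschitz constant $\alpha$ in the state can be from the best adapted control.

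Under conditions (C1)--(C5) below, and with a Lipschitz constant in time that is polynomial in $\alpha$, the largest possible loss has the exact order
$$
\alpha^{-\sigma/(2\sigma+d)},
$$
where $\sigma\geq1$ measures the spatial regularity of the states (Theorem \ref{main}). For Lipschitz nonlinearities, trace class noise and initial data in $V$, this is $\alpha^{-1/(d+2)}$. For the examples of Section 3 with noise in $V$ and smoother data, it is $\alpha^{-2/(d+4)}$. The exponent is the one for estimating a function with $\sigma$ derivatives in white noise of variance $1/\alpha$ \cite{Ts}, and the feedback we construct does read the low modes of the state through noise of that size. We assume no convexity of the costs, no nondegeneracy, and no existence or regularity of an optimal control. We do need additive noise, a linear principal part and bounded actions.

For nondegenerate diffusions in $\mathbb{R}^n$, nearly optimal Markov strategies are classical \cite[Chapter 5]{Kr}, and Pradhan and Y\"uksel \cite{PY} showed that they can be taken Lipschitz. Recent finite dimensional work on Lipschitz and neural network feedbacks includes \cite{RA,BCSW}. In Hilbert spaces, de Feo, \'Swi\c{e}ch and Wessels \cite{FSW} construct optimal feedbacks for degenerate noise when hypotheses of convexity type make the value function $C^{1,1}$. Stannat and Vogler \cite{SV} approximate optimal feedbacks for reaction-diffusion equations. We have not found in the literature a rate in $\alpha$ for SPDEs that holds without convexity, nondegeneracy or regularity of an optimal feedback.

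Our proof imitates the one-time marginals of an arbitrary control. Gy\"ongy's theorem \cite{Gy} does this exactly, but with coefficients that are only measurable. We use the given trajectory as a guide, in the spirit of Krasovskii and Subbotin \cite{KS}. As in \cite[Chapter 5]{Kr}, we add an auxiliary noise to the argument of the feedback and freeze it at the end. At each time step the perturbed state is matched with the guide by entropic optimal transport, and an action is drawn by a random Lipschitz map. The main new point is an entropy estimate showing that the error grows at a rate independent of $\alpha$, whereas a direct stability estimate would lose a factor exponential in $\alpha$. The lower bound uses the forward-backward martingale decomposition of Lyons and Zheng \cite{LZ}.

The rest of this section gives the hypotheses on the equation. Section 2 states the control problem and proves the upper and lower bounds. Section 3 checks the hypotheses for three kinds of equations considered in \cite{CMF}.

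The actions lie in a nonempty closed convex subset $\A$ of a separable Hilbert space with norm $|\cdot|$. A \emph{control} consists of a filtered probability space, a cylindrical Wiener process $W$, an $\mathcal F_0$-measurable $u_0$ with a prescribed law, and a progressively measurable process $a$ with values in $\A$.

Fix $d\ge1$, $\sigma\ge1$, $s\in[0,\sigma)$, $q\ge1$ and $K\ge1$, and put $p=2(q+1)^2$.

\begin{definition}
The state of a control is an adapted process $u$ such that, almost surely, $u\in C(\T;H)\cap L^2(\T;V)$, $u(t)\in H_s$ for almost every $t$, $R(u)\in L^2(\T;H)$, and the integrated form of \eqref{eq} holds in $V'$.
\end{definition}

We impose the following conditions.
\begin{enumerate}
\item[\bf C1)] $K^{-1}j^{2/d}\le\lambda_j\le Kj^{2/d}$ for all $j$, and $\Xi:U\to H$ has Hilbert--Schmidt norm at most $K$.
\item[\bf C2)] $\A$ has diameter at most $K$. The map $F:\T\times H\times\A\to V'$ satisfies $\|F(t,0,a)\|_{-1}\le K$ and
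$$\|F(t,u,a)-F(t',v,b)\|_{-1}\le K(|t-t'|+\|u-v\|+|a-b|).$$
\item[\bf C3)] $R:H_s\to H$ satisfies $R(0)=0$, $(R(u)-R(v),u-v)\le0$ and
$$\|R(u)-R(v)\|\le K(1+\|u\|_s+\|v\|_s)^q\|u-v\|.$$
\item[\bf C4)] Every control has a state, and for all $t\in\T$ and $n\ge0$,
$$\bigl(\E\|u(t)-P_nu(t)\|^p\bigr)^{1/p}\le K(n+1)^{-\sigma/d}.$$
\end{enumerate}
When $R=0$ we take $s=0$ and $q=1$. The letter $C$ denotes constants depending only on $T,d,\sigma,s,q,K$.

\begin{remark}
Since $\|u\|_s\le\sum_{i\ge0}\lambda_{2^{i+1}}^{s/2}\|u-P_{2^i-1}u\|$ and $s<\sigma$, every state satisfies
\begin{equation}\label{mom}
\E\|u(t)\|_s^p\le C,\qquad t\in\T.
\end{equation}
If $u,v$ are states of $a,b$ with the same $u_0$ and $W$, the noise cancels in $u-v$. The energy identity, (C2), (C3) and Gronwall's lemma give, path by path,
\begin{equation}\label{stab}
\|u(t)-v(t)\|^2\le C\int_0^t|a(t')-b(t')|^2dt'.
\end{equation}
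In particular the state is unique.
\end{remark}

\section{Formulation of the control problem and main results}
The cost of a control is
$$
\J(a)=\E\int_0^T\LL(t,u(t),a(t))\,dt+\E\,\mathcal H(u(T)),
$$
and we assume:
\begin{enumerate}
\item[\bf C5)] $\LL:\T\times H\times\A\to\mathbb{R}$ and $\mathcal H:H\to\mathbb{R}$ are $K$-Lipschitz in each variable.
\end{enumerate}
Let $\mathcal U(\alpha,\beta)$ be the set of maps $\Phi:\T\times H\to\A$ with
$$
|\Phi(t,x)-\Phi(t',y)|\le\alpha\|x-y\|+\beta|t-t'|.
$$
This is the class of \cite{CMF}, where the condition is written with squares, with values restricted to $\A$.

By \eqref{stab}, Picard iteration gives a unique control with $a(t)=\Phi(t,u(t))$. We call its cost $\J(\Phi)$. The same iteration applies to a \emph{random feedback}, that is, one depending measurably on a parameter independent of $(u_0,W)$. As the equation holds path by path, Fubini's theorem shows that the resulting control has cost $\E\J(\Phi)$. We want to compare
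$$
\J_{\alpha,\beta}=\inf_{\Phi\in\mathcal U(\alpha,\beta)}\J(\Phi)
\qquad\text{and}\qquad
\J_*=\inf_{\text{all controls }a}\J(a).
$$

In the first three lemmas $E$ is a Euclidean space of dimension $N$ and $\delta>0$. We fix $a_*\in\A$. The first lemma combines sampling by exponential clocks \cite{BNS,LE} with the use of random partitions to build Lipschitz maps \cite{LN}.

\begin{lemma}\label{sampler}
Let $\mathfrak m$ be a nonzero $\sigma$-finite measure on $E\times\A$. There are jointly measurable random maps $\phi:E\to\A$ and $(\hat y,\hat a):E\to E\times\A$ with the following properties. Every realization of $\phi$ is $2K\delta^{-2}$-Lipschitz. For each $x$ such that $e^{-\|x-y\|^2/2\delta^2}\mathfrak m(dy,da)$ is a finite measure, the law of $(\hat y(x),\hat a(x))$ is proportional to this measure, and
\begin{equation}\label{cut}
\PP\bigl(\phi(x)\ne\hat a(x)\mid\hat y(x),\hat a(x)\bigr)\le2\|x-\hat y(x)\|+2\delta^2.
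\end{equation}
\end{lemma}
\begin{proof}
Let $(y_i,a_i,\tau_i)_{i\ge1}$ be a Poisson process on $E\times\A\times(0,\infty)$ with intensity $\mathfrak m\otimes d\tau$. Define
$$
\varrho_i(x)=\log\tau_i+\frac{\|x-y_i\|^2}{2\delta^2}+\|x-y_i\|,\qquad
\mathcal O_i=\{x:\varrho_i(x)<\varrho_j(x)\text{ for all }j\ne i\},
$$
$$
\phi(x)=a_*+\sum_i\min\{1,\delta^{-2}\dist(x,E\setminus\mathcal O_i)\}\,(a_i-a_*).
$$
The distance is the infimum over $j\neq i$ of the distances to the closed sets $\{\varrho_j\le\varrho_i\}$, so it is jointly measurable. The sets $\mathcal O_i$ are disjoint, so at most one summand is nonzero at each point. Hence $\phi$ takes values in $\A$ and is $2K\delta^{-2}$-Lipschitz.

Fix $x$ as in the statement and put $\tau_i^x=\tau_ie^{\|x-y_i\|^2/2\delta^2}$. By the mapping theorem, the $\tau_i^x$ are the arrival times of a homogeneous Poisson process. The marks $(y_i,a_i)$, listed in order of arrival, have the required law and are independent of the times. Let $(\hat y(x),\hat a(x))$ be the first mark. The logarithm of the ratio of the second arrival time to the first is a standard exponential variable, independent of this mark.

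If $\|x'-x\|\le\delta^2$, then $|(x'-x,x-y_i)|\le\delta^2\|x-y_i\|$, and so, for every $i$,
$$
\log\tau_i^x-\delta^2\le\varrho_i(x')-\frac{\|x'-x\|^2}{2\delta^2}\le\log\tau_i^x+2\|x-y_i\|+\delta^2 .
$$
Suppose the exponential variable exceeds $2\|x-\hat y(x)\|+2\delta^2$. Then the ball of radius $\delta^2$ about $x$ lies in the set $\mathcal O_i$ of the first arrival, and $\phi(x)=\hat a(x)$. This proves \eqref{cut}.
\end{proof}

Let $\KL$ denote relative entropy and let $\mathcal N=N(0,\delta^2I)$ on $E$. For an $E$-valued random variable $Z$ and a random vector $\eta$, put
$$
\Ent(Z\mid\eta)=\E\KL\bigl(\Law(Z\mid\eta)\,\|\,\mathcal N\bigr).
$$
By convexity, this quantity does not increase when $\eta$ is replaced by a function of $\eta$. We will use the entropy inequality $\int f\,d\nu\le\KL(\nu\|\mu)+\log\int e^fd\mu$. With $f(z)=\|z\|^2/4\delta^2$ it gives
\begin{equation}\label{second}
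\E\|Z\|^2\le4\delta^2\Ent(Z\mid\eta)+2N\delta^2.
\end{equation}

\begin{lemma}\label{ot}
Let $\nu,\mu$ be probability measures on $E$ with finite second moments, and let $\nu$ have a bounded positive density. Among pairs $(x,y)$ with marginals $\nu,\mu$, the quantity $\Ent(x-y\mid y)$ is minimized by a law
$$
\gamma(dx,dy)=\varphi_1(x)\varphi_2(y)e^{-\|x-y\|^2/2\delta^2}\nu(dx)\mu(dy),
$$
where $\varphi_1,\varphi_2$ are measurable with values in $(0,\infty)$.
\end{lemma}
\begin{proof}
The logarithm of the density of $\nu$ is $\nu$-integrable. Hence, for a pair with law $\gamma$, the quantity $\Ent(x-y\mid y)$ differs from
$$\KL(\gamma\,\|\,\nu\otimes\mu)+\int\frac{\|x-y\|^2}{2\delta^2}\,d\gamma$$
by a finite constant independent of $\gamma$. It is known that, for a nonnegative cost $c\in L^1(\nu\otimes\mu)$, the functional $\KL(\gamma\|\nu\otimes\mu)+\int c\,d\gamma$ has a minimizer among couplings, with density $\varphi_1(x)\varphi_2(y)e^{-c(x,y)}$. See \cite{Cs,RT}, or \cite[Theorem 4.2]{Nu} for this formulation.
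\end{proof}

The next lemma says that a small bounded shift of a Gaussian vector costs entropy, to leading order, only through its mean.

\begin{lemma}\label{gauss}
Let $\zeta$ have law $N(0,\Sigma)$ with $\Sigma$ invertible, and put $\|v\|_\Sigma=\|\Sigma^{-1/2}v\|$. Let $(v_1,v_2)$ be independent of $\zeta$, with $\|v_1\|_\Sigma\le\ell\le1/2$. Then
$$
\KL\bigl(\Law(\zeta+v_1+v_2)\,\|\,\Law(\zeta)\bigr)\le2\|\E v_1\|_\Sigma^2+4\ell^4+\E\|v_2\|_\Sigma^2.
$$
\end{lemma}
\begin{proof}
We may take $\Sigma=I$ and $\zeta=\zeta_1+\zeta_2$, with independent summands of law $N(0,I/2)$. The left side is at most the relative entropy of $(\zeta_1+v_1,\zeta_2+v_2)$ with respect to $(\zeta_1,\zeta_2)$. By the chain rule and convexity, this is at most the relative entropy of the first component plus $\E\|v_2\|^2$.

Let $f$ be the density of $\zeta_1+v_1$ with respect to the law of $\zeta_1$, and let $v_1'$ be an independent copy of $v_1$. The relative entropy of the first component is at most
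$$
\E f(\zeta_1)^2-1=\E e^{2(v_1,v_1')}-1\le2\|\E v_1\|^2+4\ell^4,
$$
because $e^t\le1+t+t^2$ for $|t|\le1$.
\end{proof}

We now choose the parameters. Given $\alpha\ge1$, set
$$
\eps=\alpha^{-\sigma/(2\sigma+d)},\qquad N=\lceil\alpha^{d/(2\sigma+d)}\rceil,\qquad\delta^2=2K/\alpha,\qquad P=P_N,\qquad E=PH.
$$
Then
\begin{equation}\label{par}
N\delta^2\le C\eps^2,\qquad N^{-\sigma/d}\le\eps,\qquad\lambda_N^{s/2}\le C/\eps.
\end{equation}
Divide $\T$ into intervals $I_k=[t_k,t_{k+1}]$ of length $h$. The letter $M$ stands for numbers of the form $C\alpha^C\geq1$ that do not depend on $h$. Only finitely many occur, so we can fix $h$ with $h^{-1}\le C\alpha^C$ such that $Mh\le\eps^2$ for all of them. In particular we may assume $h\lambda_N\le1/2$ and $hK^4\le\delta^2/4$.

On $E$ put
$$
S=e^{-h\Lambda},\qquad G=(I-hPR)^{-1},\qquad F_k(x,a)=PF(t_k,x,a).
$$
Since $-PR$ is continuous and monotone on $E$, the map $G$ is a $1$-Lipschitz bijection of $E$ with $G(0)=0$. Finally, let $\xi_k=\int_{I_k}e^{-(t_{k+1}-t)\Lambda}P\Xi\,dW(t)$. This Gaussian vector is independent of $\mathcal F_{t_k}$, and its law is the same for all controls.

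\begin{lemma}\label{step}
Let $u$ be the state of a control $a$. Let $z$ be either zero or a random variable with law $\mathcal N$, and put $x=Pu(t_k)+z$. Then, for $t\in I_k$,
\begin{equation}\label{three}
\E\|Pu(t)-Pu(t_k)\|^4\le Mh^2,\quad\E\|u(t)-x\|^4\le C\eps^4,\quad\E(1+\|Gx\|_s)^q\le C.
\end{equation}
Moreover
\begin{equation}\label{exp}
Pu(t_{k+1})+Sz=SGx+\int_{I_k}F_k(x,a(t))\,dt+\xi_k+hr,\qquad\E\|r\|_{-1}^2\le C\eps^2.
\end{equation}
\end{lemma}
\begin{proof}
On $E$ the norms of $H_{-1}$, $H$, $H_s$ and $H_2$ are equivalent up to factors $M$. By \eqref{mom} and \eqref{par}, $\E\|z\|^p\le C\eps^p$ and $\E\|x\|_s^p\le C$. As $4(q+1)\le p$, the drift of $Pu$ is bounded by $M$ in $L^4(\Omega)$. This gives the first bound in \eqref{three}, and the second follows from it and (C4).

From $Gx=x+hPR(Gx)$, $\|Gx\|\le\|x\|$ and (C3) we get
\begin{equation}\label{res}
\|Gx-x\|\le Mh(1+\|x\|)^{q+1},\qquad\|Gx-x-hPR(x)\|\le Mh^2(1+\|x\|)^{2q+1}.
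\end{equation}
The first of these gives the third bound in \eqref{three}, since $q(q+1)\le p$.

By variation of constants,
$$
Pu(t_{k+1})+Sz=Sx+\int_{I_k}e^{-(t_{k+1}-t)\Lambda}P\bigl[R(u(t))+F(t,u(t),a(t))\bigr]dt+\xi_k.
$$
We make three replacements and measure the errors in $L^2(\Omega;V')$. Dropping the exponential in the integral costs $Mh^2$. Replacing $(t,u(t))$ by $(t_k,x)$ in $R$ and $F$ costs $Ch\eps$, by (C2), (C3), \eqref{mom}, \eqref{three} and H\"older's inequality. Replacing $Sx+hPR(x)$ by $SGx$ costs $Mh^2$, by \eqref{res} and $4q+2\le p$. This proves \eqref{exp}.
\end{proof}

The following theorem shows that every control can be imitated by a random Lipschitz feedback, for all costs at once.

\begin{theorem}\label{mimic}
Assume (C1)--(C4). For every control $a$ and every $\alpha\ge1$ there is a random feedback $\Phi$, with realizations in $\mathcal U(\alpha,C\alpha^C)$ that depend on the state only through its first $N$ modes, such that
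$$
|\E\J(\Phi)-\J(a)|\le C\alpha^{-\sigma/(2\sigma+d)}
$$
for all $\LL$ and $\mathcal H$ satisfying (C5).
\end{theorem}
\begin{proof}
\emph{Step 1: the guide.} Let $Y$ be the state of $a$, and let $\mu_k$ be the law of $y_k=PY(t_k)$. Let $\pi_k(da\mid y)$ be the conditional law, given $y_k=y$, of the action at an independent uniform time in $I_k$. Put
$$
f_k(y)=\int F_k(y,a)\,\pi_k(da\mid y),\qquad m_k=\frac1h\int_{I_k}F_k(y_k,a(t))\,dt-f_k(y_k).
$$
Lemma \ref{step} with $z=0$ gives
\begin{equation}\label{guide}
y_{k+1}=SGy_k+hf_k(y_k)+hm_k+\xi_k+hr_k,
\end{equation}
where $\E[m_k\mid y_k]=0$, $\|m_k\|_{-1}\le K^2$ and $\E\|r_k\|_{-1}^2\le C\eps^2$.

\emph{Step 2: the feedback.} Take another probability space with its own $(u_0,W)$. Independently of these and of each other, take $z_0$ with law $\mathcal N$ and $\zeta_k$ with law $N(0,\Sigma)$, where $\Sigma=\delta^2(I-S^2)$. Put $z_{k+1}=Sz_k+\zeta_k$. Every $z_k$ has law $\mathcal N$.

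Suppose that $\Phi$ and its state $X$ have been defined up to time $t_k$. Let $\nu_k$ be the law of
$$x_k=PX(t_k)+z_k.$$
The construction below does not use $\zeta_{k-1}$ before time $t_k$. Thus $x_k$ contains an independent nondegenerate Gaussian summand ($z_0$ if $k=0$), and Lemma \ref{ot} applies to $\nu_k,\mu_k$. Let $\gamma_k$ be the minimizer and $\mathcal D_k$ the minimum. The coupling $x_0=y_0+z_0$ shows that $\mathcal D_0=0$.

If $t_k<T$, apply Lemma \ref{sampler} to $\mathfrak m=\varphi_2(y)\mu_k(dy)\pi_k(da\mid y)$, using a new independent Poisson process. Call the resulting map $\phi_k$. For $t\in I_k$ define
$$
\Phi(t,u)=a_*+\min\{1,h^{-2}(t-t_k),h^{-2}(t_{k+1}-t)\}\,\bigl(\phi_k(Pu+z_k)-a_*\bigr).
$$
This completes the induction, and every realization of $\Phi$ lies in $\mathcal U(\alpha,Kh^{-2})$. With $b=\phi_k(x_k)$, the first bound in \eqref{three} gives
\begin{equation}\label{hold}
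\frac1h\E\int_{I_k}|\Phi(t,X(t))-b|^2dt\le Mh\le\eps^2.
\end{equation}

\emph{Step 3: a coupling over one interval.} Fix $k$, write $x=x_k$, and let $(y,\hat a)$ be the mark selected at $x$ in Lemma \ref{sampler}. Then $(x,y,\hat a)$ has law $\gamma_k(dx,dy)\pi_k(da\mid y)$. Put $Z=x-y$. By \eqref{cut},
\begin{equation}\label{miss}
\PP(b\ne\hat a\mid x,y)\le2\|Z\|+2\delta^2.
\end{equation}

The pair $(y,\xi_k)$ has the same law here as $(y_k,\xi_k)$ has for the guide, since in both cases the two components are independent. Enlarge the space by drawing $(m,r)$, with new randomness, from the conditional law of $(m_k,r_k)$ given that pair. Put $\eta=(y,\xi_k,m,r)$ and define $y^+$ from $\eta$ by \eqref{guide}. Then $y^+$ has law $\mu_{k+1}$.

Two independence properties follow from the construction. First, $\eta$ is conditionally independent of $(x,b,\hat a)$ given $y$, because $\xi_k$ is independent of $(x,y,b,\hat a)$. Second, $\zeta_k$ is independent of the whole collection formed by these variables, $z_k$, and $X$ on $[0,t_{k+1}]$.

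Apply \eqref{exp} to $X$ with $z=z_k$. In the integral, replace $F_k(x,\Phi(t,X(t)))$ by $F_k(y,b)$, using (C2) and \eqref{hold}. Subtracting \eqref{guide} cancels $\xi_k$ and leaves
\begin{equation}\label{diff}
x_{k+1}-y^+=Z''-hm,\qquad Z''=SZ'+\zeta_k+hv+hw,\qquad Z'=Gx-Gy.
\end{equation}
Here $v=F_k(y,b)-f_k(y)$, the vector $(\eta,x,v,w)$ is independent of $\zeta_k$, and
\begin{equation}\label{vw}
\|v\|_{-1}\le K^2,\qquad\E\|w\|_{-1}^2\le C(\eps^2+\E\|Z\|^2).
\end{equation}
Since $\E[F_k(y,\hat a)\mid x,y]=f_k(y)$, conditional independence and \eqref{miss} give
\begin{equation}\label{mean}
\|\E[v\mid\eta,x]\|_{-1}=\|\E[F_k(y,b)-F_k(y,\hat a)\mid x,y]\|_{-1}\le2K^2(\|Z\|+\delta^2).
\end{equation}

\emph{Step 4: the entropy estimate.} We pass from $Z$ to $Z'$, then to $Z''$, and then to $Z''-hm$.

For fixed $y$, the map $Z\mapsto Z'$ is a bijection and $\|Z'\|\le\|Z\|$. Its inverse is locally Lipschitz, with Jacobian at most $(1+hK(1+2\|Gx\|_s)^q)^N$ in absolute value. Conditional independence, the change of variables formula and \eqref{three} give
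\begin{equation}\label{e1}
\Ent(Z'\mid\eta)=\Ent(Z'\mid y)\le\Ent(Z\mid y)+CNh=\mathcal D_k+CNh.
\end{equation}

The kernel $z\mapsto N(Sz,\Sigma)$ preserves $\mathcal N$. By the chain rule for relative entropy,
$$
\Ent(Z''\mid\eta)\le\Ent(Z'\mid\eta)+\E\KL\bigl(\Law(Z''\mid\eta,Z')\,\|\,N(SZ',\Sigma)\bigr).
$$
Conditioning on $(\eta,Z')$ is the same as conditioning on $(\eta,x)$. Since $h\lambda_N\le1/2$, we have $\|\cdot\|_\Sigma^2\le(h\delta^2)^{-1}\|\cdot\|_{-1}^2$ on $E$. Apply Lemma \ref{gauss} conditionally, with $v_1=hv$, $v_2=hw$ and $\ell^2=hK^4/\delta^2$. By \eqref{vw} and \eqref{mean},
\begin{equation}\label{e2}
\Ent(Z''\mid\eta)\le\Ent(Z'\mid\eta)+\frac{Ch}{\delta^2}(\eps^2+\E\|Z\|^2)+Mh^2.
\end{equation}

Finally, $m$ is a component of $\eta$, and translation preserves Lebesgue measure. Hence
\begin{equation}\label{e3}
\Ent(Z''-hm\mid\eta)-\Ent(Z''\mid\eta)=\frac{h^2\E\|m\|^2-2h\E(Z'',m)}{2\delta^2}\le Mh^2.
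\end{equation}
For the inequality, note that $\E(SZ',m)=0$ because $\E[m\mid x,y]=0$, and that $\E(\zeta_k,m)=0$. Also $\E|(v+w,m)|\le M$, by \eqref{vw} and the bound $\E\|Z\|^2\le C$ that follows from \eqref{mom}.

The pair $(x_{k+1},y^+)$ is a coupling of $\nu_{k+1}$ and $\mu_{k+1}$, and $y^+$ is a function of $\eta$. By \eqref{diff}, $\mathcal D_{k+1}\le\Ent(Z''-hm\mid\eta)$. Combining \eqref{e1}--\eqref{e3} with \eqref{second} and \eqref{par}, we obtain
$$
\delta^2\mathcal D_{k+1}\le(1+Ch)\,\delta^2\mathcal D_k+Ch\eps^2.
$$
As $\mathcal D_0=0$, it follows that $\delta^2\mathcal D_k\le C\eps^2$. By \eqref{second} again,
\begin{equation}\label{close}
\int\|x-y\|^2\,d\gamma_k\le C\eps^2\qquad\text{whenever }t_k\le T.
\end{equation}

\emph{Step 5: the costs.} In the coupling of Step 3, the bounds \eqref{three}, \eqref{hold}, \eqref{miss} and \eqref{close} give
$$
\Bigl|\E\int_{I_k}\LL(t,X(t),\Phi(t,X(t)))\,dt-h\,\E\LL(t_k,y,\hat a)\Bigr|\le Ch\eps.
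$$
By the definition of $\pi_k$, we have $h\,\E\LL(t_k,y,\hat a)=\E\int_{I_k}\LL(t_k,y_k,a(t))\,dt$. By \eqref{three}, this is within $Ch\eps$ of the running cost of $a$ on $I_k$. At the final time, \eqref{close}, (C4) and \eqref{par} give $|\E\mathcal H(X(T))-\E\mathcal H(Y(T))|\le C\eps$. Summing over $k$ finishes the proof.
\end{proof}

We turn to the lower bound, and the symbols $E,N,\eps,\delta$ now take new values. The next lemma is a consequence of the decomposition in \cite{LZ}.

\begin{lemma}\label{lz}
Let $E$ be spanned by finitely many $e_j$, with $\Lambda\ge\lambda>0$ on $E$. Let $g$ be the stationary solution in $E$ of $dg=-\Lambda g\,dt+\delta\sqrt{2\Lambda}\,dW$. Let $\Psi:\T\times E\to E$, $\Gamma:\T\times E\to\mathbb{R}$ and $\chi:\T\to\mathbb{R}$ be bounded and continuous. Suppose that $\Psi$ is uniformly Lipschitz in $x$, $\|\Psi(t,x)\|\le\chi(t)$, and $|\dv\Psi|\le\Gamma$ almost everywhere. Then, for $\theta>0$,
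$$
\E\exp\Bigl(-\theta\int_0^T\bigl[(g,\Psi(t,g))+\delta^2\Gamma(t,g)\bigr]dt\Bigr)\le\exp\Bigl(\frac{\theta^2\delta^2}{\lambda}\int_0^T\chi^2dt\Bigr).
$$
\end{lemma}
\begin{proof}
By mollification and Fatou's lemma we may take $\Psi$ smooth. It suffices to bound $\E e^{-\theta Q}$, where $Q=\int_0^T[(g,\Psi)-\delta^2\dv\Psi]\,dt$.

The Stratonovich integral $\int_0^T(\Lambda^{-1}\Psi,\circ\,dg)$ equals $\mathcal M-Q$, where $\mathcal M=\delta\sqrt2\int_0^T(\Lambda^{-1/2}\Psi,dW)$. The process $g$ is reversible. Reversing time changes the sign of the Stratonovich integral and leaves $Q$ unchanged. Hence $Q=\frac12(\mathcal M+\overline{\mathcal M})$, where $\overline{\mathcal M}$ is the corresponding integral for the reversed process. Both martingales have quadratic variation at most $2\delta^2\lambda^{-1}\int\chi^2$. The claim follows from convexity and the exponential martingale bound.
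\end{proof}

\begin{theorem}\label{lower}
Fix $T>0$, $\sigma\ge1$ and an operator $\Lambda$ as in (C1). There are constants $K'$, $\alpha_0$ and $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] For each $\alpha\ge\alpha_0$ there is a problem satisfying (C1)--(C5) with constant $K'$ such that, for every $\beta$,
$$\J_{\alpha,\beta}-\J_*\ge c\,\alpha^{-\sigma/(2\sigma+d)}.$$
It has $R=0$, $\mathcal H=0$, a Gaussian $u_0$, $\LL(t,u,a)=\LL_0(u)+\K(a)$, and $F$ equal to a multiple of $a$. When $\sigma=2$, $F(t,u,a)=a$.
\item[(b)] There is a single problem satisfying (C1)--(C5) with constant $K'$ such that, for all $\alpha\ge\alpha_0$ and every $\beta$,
$$\J_{\alpha,\beta}-\J_*\ge c\,\alpha^{-\sigma/(2\sigma+d)}(\log\alpha)^{-7}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: one block of modes.} Let $E=\operatorname{span}\{e_j:N<j\le2N\}$, with projection $P_E$, and put $\lambda=\lambda_{N+1}$. Then $\lambda\le\Lambda\le\kappa\lambda$ on $E$, where $\kappa=4K^2$. Take $0<\eps\le\lambda^{-\sigma/2}$, $\delta=16\eps/\sqrt N$, and a Lipschitz function $\chi:\T\to[0,1]$. For actions in the unit ball of $E$, consider
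\begin{equation}\label{block}
du=(-\Lambda u+\lambda\eps\chi(t)a)\,dt+\delta\sqrt{2\Lambda}\,P_E\,dW,\qquad\Law(u_0)=N(0,\delta^2P_E).
\end{equation}
The uncontrolled solution $g$ is stationary, and $\|u-g\|\le\eps$ for every control.

Let $\mathcal C$ be a maximal subset of the unit sphere of $E$ whose points are at mutual distance at least $1$. It is finite, and each $x\in E$ satisfies $(x,c)\le-\|x\|/2$ for some $c\in\mathcal C$. We use the running cost $\LL_0(u)+\chi(t)\K(a)$, where
$$
\K(a)=\dist(a,\mathcal C),\qquad\LL_0(u)=\min\Bigl\{\frac{\|P_Eu\|_1^2}{\lambda\eps},\,33^2\kappa\eps\Bigr\}.
$$
The function $\K$ is $1$-Lipschitz, and $\LL_0$ is $66\kappa$-Lipschitz on $H$.

The truncation in $\LL_0$ is inactive when $\|g\|\le32\eps$. By Chebyshev's inequality this fails with probability $O(1/N)$. Since $\E\|u\|^4=O(\eps^4)$, removing the truncation changes the cost by $O(\eps N^{-1/2})$. It\^o's formula gives
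$$
\E\int_0^T\|u\|_1^2dt=\lambda\eps\,\E\int_0^T\chi\cdot(u,a)\,dt+T\delta^2\operatorname{tr}(\Lambda P_E)+O(\eps^2).
$$
Therefore, uniformly over controls,
\begin{equation}\label{red}
\J(a)=c_N+\E\int_0^T\chi\,[(u,a)+\K(a)]\,dt+O(\eps N^{-1/(2d)}),
\end{equation}
where $c_N$ does not depend on $a$.

Choose $a^\circ(t)\in\mathcal C$ as a Borel function of $g(t)$, with $(g,a^\circ)\le-\|g\|/2$. Since $\E\|g\|\ge8\eps$ and $\|u-g\|\le\eps$,
\begin{equation}\label{good}
\E\int_0^T\chi\,[(u,a^\circ)+\K(a^\circ)]\,dt\le-3\eps\int_0^T\chi\,dt.
\end{equation}

\emph{Step 2: Lipschitz feedbacks on one block.} Let $\Phi\in\mathcal U(\alpha,\beta)$ and assume
\begin{equation}\label{small}
\alpha\le N\lambda^\sigma/8192,\qquad\text{so that}\qquad32\alpha\delta^2\le1.
\end{equation}
Let $\vartheta$ equal $1$ on $[0,\frac14]$, vanish on $[\frac12,\infty)$, and be affine in between. Put
$$\psi(a)=\sum_{c\in\mathcal C}\vartheta(\|a-c\|)\,c.$$
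At most one summand is nonzero. On the unit ball we have $\|\psi(a)\|\le1$, $\|\psi(a)-a\|\le8\K(a)$ and $\K(a)\le2$. Since $8\|u\|\K\le\K^2/4+64\|u\|^2$, it follows that
\begin{equation}\label{round}
(u,\Phi)+\K(\Phi)\ge(u,\psi(\Phi))+\tfrac12\K(\Phi)-64\|u\|^2.
\end{equation}

The reason for introducing $\psi(\Phi)$ is that its Jacobian has rank at most one almost everywhere. Its divergence is the sum over $c$ of the derivatives, in the direction $c$, of the $4\alpha$-Lipschitz functions $\vartheta(\|\Phi-c\|)$. Almost everywhere, at most one of these derivatives is nonzero, and then $\frac14<\K(\Phi)<\frac12$. Thus, with no factor $N$,
$$
|\dv\psi(\Phi)|\le16\alpha\K(\Phi)\qquad\text{almost everywhere}.
$$

Let $\mathcal E$ be the relative entropy of the law of the closed-loop path $u$ with respect to that of $g$. Apply Lemma \ref{lz} with $\Psi=\chi\psi(\Phi)$ and $\Gamma=16\alpha\chi\K(\Phi)$. The entropy inequality, optimized over $\theta$, and \eqref{small} give
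\begin{equation}\label{bad}
\E\int_0^T\chi\,[(u,\psi(\Phi))+\tfrac12\K(\Phi)]\,dt\ge-2\delta\Bigl(\frac{\mathcal E}{\lambda}\int_0^T\chi^2dt\Bigr)^{1/2}.
\end{equation}
By Girsanov's theorem,
\begin{equation}\label{gir}
\mathcal E\le\frac{\lambda\eps^2}{4\delta^2}\int_0^T\chi^2dt=\frac{\lambda N}{1024}\int_0^T\chi^2dt.
\end{equation}
So the right side of \eqref{bad} is at least $-\eps\int\chi^2$. Together with \eqref{red}, \eqref{good}, \eqref{round} and $\E\|u\|^2=O(\eps^2)$, this yields
\begin{equation}\label{gap}
\J(\Phi)-\J(a^\circ)\ge\eps\Bigl(3\int_0^T\chi\,dt-\int_0^T\chi^2dt-O(N^{-1/(2d)})\Bigr).
\end{equation}

\emph{Step 3: proof of (a).} Take $\chi=1$, $\eps=\lambda^{-\sigma/2}$, and the smallest $N$ satisfying \eqref{small}. Then $N$ is of order $\alpha^{d/(2\sigma+d)}$ and $\eps$ is of order $\alpha^{-\sigma/(2\sigma+d)}$. For large $\alpha$, the right side of \eqref{gap} is at least $T\eps$.

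It remains to check that the hypotheses hold uniformly in $N$. The squared Hilbert--Schmidt norm of the noise is $O(\lambda\eps^2)$, and $\|\lambda\eps a\|_{-1}^2\le\lambda\eps^2\|a\|^2$. The number $\lambda\eps^2$ is bounded because $\sigma\ge1$. Condition (C4) holds because $u$ lies in $E$ and has norm $O(\eps)$ in $L^p(\Omega;H)$. If $\sigma=2$, then $\lambda\eps=1$.

\emph{Step 4: proof of (b).} For $j\ge1$, take the block $E_j$ of Step 1 with $N=2^j$ and $\eps_j=j^{-1}\lambda_{2^j+1}^{-\sigma/2}$. Denote its two cost functions by $\LL_j$ and $\K_j$. Divide $[0,T)$ into consecutive intervals $\Delta_j$ with lengths proportional to $j^{-2}$, and put $\chi_j(t)=\min\{1,\dist(t,\mathbb{R}\setminus\Delta_j)\}$.

Let $\A$ be the unit ball of $H$. Run all the equations \eqref{block} with independent noises and initial values, block $j$ receiving the action $P_{E_j}a$. Use the running cost
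$$
\sum_{j\ge1}j^{-2}\bigl(\LL_j(u)+\chi_j(t)\K_j(P_{E_j}a)\bigr).
$$
Conditions (C1)--(C5) follow from the bounds in Step 3. Indeed $\sum j^{-2}<\infty$, the $\chi_j$ are $1$-Lipschitz and are positive on disjoint sets, and $\sum_{i\ge j}\eps_i=O(2^{-j\sigma/d})$.

Given $\alpha$, take the smallest $j$ for which \eqref{small} holds with $N=2^j$. Compare the control generated by $\Phi\in\mathcal U(\alpha,\beta)$ with the process obtained from it by substituting the control $a^\circ$ of block $j$ on $\Delta_j$. Only block $j$ and the $j$th term of the cost change.

For the uncontrolled equation the blocks are independent, so Lemma \ref{lz} applies to block $j$ conditionally on the others. Hence \eqref{bad} remains true, with $\mathcal E$ now the relative entropy of the whole path up to the end of $\Delta_j$. Only blocks $i\le j$ have been controlled by then, so $\mathcal E$ is at most the sum of the bounds \eqref{gir} over $i\le j$. Since $\int\chi_i^2$ is of order $i^{-6}$, this sum is at most a constant times its last term. In place of \eqref{gap} we get
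$$
\J(\Phi)-\J_*\ge j^{-2}\eps_j\Bigl(3\int_0^T\chi_j\,dt-O(j^{-6})-O(2^{-j/(2d)})\Bigr).
$$
Now $\int\chi_j$ is of order $j^{-4}$, $j$ is of order $\log\alpha$, and $j\eps_j$ is of order $\alpha^{-\sigma/(2\sigma+d)}$. This proves (b).
\end{proof}

The two theorems combine to give the main result.

\begin{theorem}\label{main}
Assume (C1)--(C5). There is a constant $C$, depending only on $T,d,\sigma,s,q,K$, such that for all $\alpha\ge1$ and $\beta\ge C\alpha^C$,
$$
0\le\J_{\alpha,\beta}-\J_*\le C\alpha^{-\sigma/(2\sigma+d)}.
$$
Conversely, fix $\Lambda$, $T$ and $\sigma$, and let $K$ be sufficiently large. Then, for all large $\alpha$ and every $\beta$, the supremum of $\J_{\alpha,\beta}-\J_*$ over the problems satisfying (C1)--(C5) is at least $c\,\alpha^{-\sigma/(2\sigma+d)}$, where $c>0$ does not depend on $\alpha$ or $\beta$.
\end{theorem}
\begin{proof}
Feedbacks generate controls, so the difference is nonnegative. Choose a control $a$ with $\J(a)\le\J_*+\alpha^{-\sigma/(2\sigma+d)}$ and apply Theorem \ref{mimic}. Some realization of $\Phi$ has cost at most $\E\J(\Phi)$, and this realization is a deterministic element of $\mathcal U(\alpha,\beta)$. The converse is Theorem \ref{lower}(a).
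\end{proof}

\section{Examples}
Throughout this section the costs satisfy (C5). We use the following criterion for (C4).

\begin{lemma}\label{tail}
Assume (C1) and let $1\le\sigma\le2$. Suppose that $u_0\in L^p(\Omega;H_\sigma)$ and that $\Xi$ is Hilbert--Schmidt into $H_{\sigma-1}$. Suppose also that every control has a state, and that $R(u(t))+F(t,u(t),a(t))$ is bounded in $L^p(\Omega;H_{\sigma-2})$, uniformly in $t$ and in the control. Then (C4) holds for some $K$.
\end{lemma}
\begin{proof}
Apply $I-P_n$ to the variation of constants formula. The initial term is at most $\lambda_{n+1}^{-\sigma/2}\|u_0\|_\sigma$. The noise term is Gaussian, and its second moment is at most
$$\sum_{j>n}\frac{\|\Xi^*e_j\|_U^2}{2\lambda_j}=O(\lambda_{n+1}^{-\sigma}).$$
For the drift, the norm of $(I-P_n)e^{-t\Lambda}$ from $H_{\sigma-2}$ to $H$ is at most $Ct^{\sigma/2-1}e^{-t\lambda_{n+1}/2}$. Its integral over $t>0$ is $O(\lambda_{n+1}^{-\sigma/2})$, and Minkowski's inequality finishes the proof.
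\end{proof}

\begin{example}[Linear and Lipschitz equations]
Assume (C1), (C2), $R=0$ and $u_0\in L^8(\Omega;V)$. This includes
$$du=(-\Lambda u+B_1u+B_2\Phi(t,u))\,dt+\Xi\,dW,$$
where $B_1$ and $B_2$ are bounded linear operators into $V'$, defined on $H$ and on the space of actions. Then Theorem \ref{main} applies with the rate $\alpha^{-1/(d+2)}$.
\end{example}
\begin{proof}
For each control the coefficients are monotone, coercive and of linear growth, so a state exists by \cite[Theorem 4.2.4]{PR}. It\^o's formula for $\|u\|^8$ and Gronwall's lemma bound $\E\|u(t)\|^8$ uniformly. Hence $F$ is bounded in $L^8(\Omega;V')$, and Lemma \ref{tail} applies with $\sigma=1$.
\end{proof}

In the remaining examples $D\subset\mathbb{R}^d$ is a bounded smooth domain, $H=L^2(D)$, and $\Lambda=-\Delta$ with Dirichlet conditions. Weyl's law gives the eigenvalue bounds in (C1). We assume that $\A$ is a bounded closed convex subset of $H$, that $\Xi$ is Hilbert--Schmidt into $V=H_0^1(D)$, and that $\|u_0\|_2$ has moments of all orders.

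\begin{example}[Semilinear equations]\label{semi}
Let $d\ge1$ and let $f_1,\dots,f_d$ be bounded and continuous. For
$$
du=\Bigl(\Delta u+\sum_{i=1}^df_i(u)D_iu+\Phi(t,u)\Bigr)dt+\Xi\,dW,
$$
Theorem \ref{main} applies with the rate $\alpha^{-2/(d+4)}$.
\end{example}
\begin{proof}
Let $\tilde f_i$ be the primitive of $f_i$ vanishing at zero, and put $F(t,u,a)=\sum_iD_i[\tilde f_i(u)]+a$. The $\tilde f_i$ are Lipschitz, so (C2) holds and states exist as before. Also $\|F(t,u,a)\|\le C(1+\|u\|_1)$. Thus the spectral Galerkin approximations satisfy
\begin{equation}\label{h1}
2(\Lambda u,-\Lambda u+F(t,u,a))\le-\|u\|_2^2+C(1+\|u\|_1^2).
\end{equation}
It\^o's formula for powers of $\|u\|_1^2$ and Gronwall's lemma bound all moments of $\|u(t)\|_1$, uniformly in $t$, the control and the approximation. These bounds pass to the limit by lower semicontinuity. Lemma \ref{tail} applies with $\sigma=2$.
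\end{proof}

\begin{example}[Reaction-diffusion equations]
Let $d\le3$, $2\le\ell\le4$ and $c_0\in\mathbb{R}$. For
$$
du=\bigl(\Delta u+c_0u-|u|^{\ell-2}u+\Phi(t,u)\bigr)dt+\Xi\,dW,
$$
which includes the Allen--Cahn equation, Theorem \ref{main} applies with the rate $\alpha^{-2/(d+4)}$.
\end{example}
\begin{proof}
Put $F(t,u,a)=c_0u+a$ and $R(u)=-|u|^{\ell-2}u$. Since $H_{7/4}\subset L^\infty(D)$, condition (C3) holds with $s=7/4$ and $q=2$. We have
$$(\Lambda u,R(u))=-(\ell-1)\int_D|u|^{\ell-2}|\nabla u|^2dx\le0,$$
so \eqref{h1} remains valid with $F+R$ in place of $F$. The Galerkin approximations therefore have uniformly bounded moments in $V$ and are bounded in $L^2(\Omega\times\T;H_2)$. The embedding $V\subset L^6(D)$ gives $\|R(u)\|\le C(1+\|u\|_1)^3$.

The monotonicity argument in the proof of \cite[Theorem 4.2.4]{PR} identifies the weak limit as a state, and this state has the same bounds. Hence $F+R$ is bounded in $L^p(\Omega;H)$, and Lemma \ref{tail} applies with $\sigma=2$.
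\end{proof}

\begin{remark}
For $\sigma=2$, the problems of Theorem \ref{lower}(a) are instances of Example \ref{semi} with $f_i=0$. The control is added to the heat equation and the cost has the form $\LL_0(u)+\K(\Phi)$, as in \cite{CMF}. So in that example a loss of at most $\eps$ can always be reached with $\alpha$ of order $\eps^{-2-d/2}$, and in the worst case no smaller order suffices.
\end{remark}

\begin{remark}
The cancellation of the noise in \eqref{diff} and the invariance of $\mathcal N$ use additive noise and a linear principal part. Our results do not cover multiplicative noise, the nonlocal equation of \cite{CMF}, or the Navier--Stokes nonlinearity. The function $\K$ in the lower bound is not convex. For convex control costs the upper bound still holds, but we do not know the best exponent.
\end{remark}

\end{document}
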